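# FUNCTION RECOVERY FROM QUALITATIVE DATA: INTEGER SMOOTHNESS REMOVES THE ITERATED LOGARITHM AT ALMOST ALL POINTS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A function on $[0,1]^d$ with known bounds is recovered from correct yes/no comparisons with recorded, uniformly distributed thresholds. An estimator without tuning parameters is constructed. If the function has integer smoothness $k$, its error is almost surely $o(n^{-k/(k+d)})$ at almost every point of positive design density, with no iterated logarithm. For $C^2$ functions on an interval this gives $o(n^{-2/3})$ in place of Rafajłowicz's $O(n^{-2/5}(\log\log n)^{4/5})$. For the uniform design, lower bounds over all estimators determine the best almost sure rates on $C^s$ for every $s>0$, both at all points and at almost all points. They show that the iterated logarithm returns for noninteger $s$, on null sets of full dimension, and when answers are noisy or thresholds are not recorded.

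Mathematics Subject Classification: 62G05, 62G20, 60F15.
Keywords: qualitative observations, almost sure rate, boundary estimation, square function.

## 1. Introduction

This paper determines how fast, with probability one, the values of a smooth function $G$ can be recovered from answers to the questions "does $G(X_i)$ reach the level $W_i$?". The problem was posed by Rafajłowicz [12]. His main result, Thm. 4, concerns a $C^2$ function on an interval and uniformly distributed $X_i$. It bounds the error of a kernel smoother by
$$O\big(n^{-2/5}(\log\log n)^{4/5}\big)\quad\text{a.s.}$$
at almost all $x$ with $G(x)>0$ and $G''(x)\ne0$. In the same model, and without the last two restrictions, we obtain $o(n^{-2/3})$ a.s. at almost all $x$.

We allow any dimension and any design density. The domain is $D=[0,1]^d$, and the known upper bound for $G$ is scaled to one.

**Assumptions.**

G1) $G\colon D\to[0,1]$ is a Borel function.

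G2) $X_1,X_2,\dots$ have a density $f$ on $D$, the levels $W_1,W_2,\dots$ are uniform on $[0,1]$, and all these variables are independent.

G3) As in [12], the data are the triplets $(X_i,W_i,Z_i)$, $i\le n$, where $Z_i=\mathbf 1\{W_i\le G(X_i)\}$.

Distances are taken in the maximum norm. For $0<h\le1$ the window $B(x,h)=\{y\in D\colon|y-x|\le h\}$ is a box with sides between $h$ and $2h$. We call $x$ *regular* if $f(x)>0$ and $h^{-d}\int_{B(x,h)}|f-f(x)|\to0$ as $h\to0$. Almost all points with $f(x)>0$ are regular, and for $f\equiv1$ all points are.

For $s>0$ let $\Lambda_s$ be the set of $x\in D$ for which there are a polynomial $P_x$ and a constant $H_x$ with
$$|G(y)-P_x(y)|\le H_x|y-x|^s,\qquad y\in D. \tag{1}$$
For integer $s$, the class $C^s$ consists of the $s$ times continuously differentiable functions on $D$. For other $s$ it is the usual Hölder class. If $G\in C^s$, then $\Lambda_s=D$. Put
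$$\rho_n(s)=(\log\log n/n)^{s/(s+d)}.$$

For $f\equiv1$ and $G\in C^s$, one estimator, which does not use $s$, has the following almost sure errors.

| | at every point | at almost every point |
|---|---|---|
| $s$ not an integer | $O(\rho_n(s))$ | $O(\rho_n(s))$ |
| $s$ an integer | $o(\rho_n(s))$ | $o(n^{-s/(s+d)})$ |

No estimator improves any entry, for all $G\in C^s$, by a prescribed factor tending to zero. The main result is the last entry (Thm. 3).

**Motivations and earlier work.** The smoother of [12] does not use the values of $W_i$, so it is a binary regression estimate. Related estimates are used for sensor networks [15]. Laws of the iterated logarithm for kernel estimates [5] sharpen the rate of such a smoother to $(\log\log n/n)^{2/5}$. Thm. 6 below shows that no faster rate can be guaranteed on $C^2$ without the $W_i$.

When the $W_i$ are used, the graph of $G$ is the edge of a black and white image observed at random points. The minimax rates for such edges are classical: $n^{-s/(s+d)}$ in $L_1$ and $(\log n/n)^{s/(s+d)}$ in the uniform norm (see [9], and also [11]). So the exponent in the table is not new. The closest pointwise theory is that of Jirak, Meister and Reiß [7] for regression with one-sided errors, where adaptation to $s$ costs a power of $\log n$. It is also known that the risk at a fixed function can be of smaller order than the minimax risk [2].

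These minimax and risk bounds concern one sample size at a time. An almost sure bound must cover all large $n$ at once, which normally costs an iterated logarithm. For a Gaussian mean, no estimator avoids this cost in the time-uniform minimax sense [8]. We show that for qualitative data the cost vanishes at almost all points exactly when $s$ is an integer. We know of no earlier result of this kind.

Below, $C$ and $c$ denote positive constants which may change from line to line.

## 2. Polynomial bracketing estimator and its justification

Each answer places $G(X_i)$ in a known bracket,
$$[L_i,U_i]=\begin{cases}[W_i,1]&\text{if }Z_i=1,\\ [0,W_i]&\text{if }Z_i=0.\end{cases}$$

**Estimation method.** For $n\ge16$ let
$$p=\lfloor\log_2n\rfloor,\qquad q=p-\lfloor\log_2\log_2p\rfloor .$$
Then $p/2\le q\le p$, $2^{p-q}\ge\frac12\log_2p$ and $2^q\asymp n/\log\log n$. Each value of $q$ comes from at most two values of $p$. For a trial smoothness $\sigma\ge0$ and $r\in\{p,q\}$, define a degree, a bandwidth and a tolerance by
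$$m(\sigma)=\lfloor\sigma\rfloor+1,\qquad h_r(\sigma)=2^{-r/(\sigma+d)},\qquad \delta_r(\sigma)=h_r(\sigma)^\sigma=2^{-r}h_r(\sigma)^{-d}. \tag{2}$$

Fix $x\in D$. Let $I_r(\sigma)$ be the set of values $P(x)\in[0,1]$ of polynomials $P$ of degree at most $m(\sigma)$ such that
$$L_i-\delta_r(\sigma)\le P(X_i)\le U_i+\delta_r(\sigma)\quad\text{whenever }i\le n,\ X_i\in B(x,h_r(\sigma)). \tag{3}$$
This is a closed interval, possibly empty, whose ends are found by linear programming. For $\sigma$ in the grid $\Sigma_p=\{0,1/p,2/p,\dots,p\}$ put
$$K(\sigma)=\bigcap_{\sigma'\in\Sigma_p,\ \sigma'\le\sigma}\big(I_p(\sigma')\cap I_q(\sigma')\big).$$
These intervals decrease, and $K(0)=[0,1]$. The estimate $\hat G_n(x)$ is the midpoint of the last nonempty one. For fixed answers it is a semialgebraic function of $x$ and the $(X_i,W_i)$, so it is jointly measurable.

Remark 1. Intersecting intervals until they become incompatible is the device of Goldenshluger and Nemirovski [4], a form of Lepski's method [10]. Local polynomials fitted by linear programming, and their analysis through extreme observations in subwindows, appear in [7]. The special feature here is that correct answers never exclude a polynomial which approximates $G$ within the tolerance. Hence no allowance for false rejections is needed.

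**Background of the estimation method.** Define
$$b_m(x,h)=\min\Big\{\sup_{B(x,h)}|G-P|\colon\ \deg P\le m,\ P(x)=G(x)\Big\}.$$
Call $\sigma\in\Sigma_p$ *admissible* at $x$ if
$$b_{m(\sigma)}(x,h_r(\sigma))\le\delta_r(\sigma)\qquad\text{for } r=p \text{ and } r=q.$$
This property is not random, and it depends on $n$ only through $p$. If all grid points up to $\sigma$ are admissible, the minimizing polynomials satisfy (3). Then $G(x)\in K(\sigma)$, and consequently
$$\hat G_n(x)\in I_p(\sigma)\cap I_q(\sigma). \tag{4}$$

**Lemma 1.** *Let $x$ be regular and let $m\ge1$. There are $C,\kappa,h_0>0$, depending only on $x,f,m,d$, with the following property. If all grid points up to $\sigma\in\Sigma_p$ are admissible, $m(\sigma)\le m$, $r\in\{p,q\}$ and $h_r(\sigma)\le h_0$, then for every $\eta>0$*
$$\Pr\Big(\max_{2^p\le n<2^{p+1}}|\hat G_n(x)-G(x)|>4\delta_r(\sigma)+2\eta\Big)\le C\exp\Big(-\frac{\kappa\,2^{p-r}\eta}{\delta_r(\sigma)}\Big). \tag{5}$$

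*Proof.* We may assume $\eta<1$. Write $h=h_r(\sigma)$, $\delta=\delta_r(\sigma)$, and let $\|\cdot\|$ be the supremum norm on $B(x,h)$. Norms on polynomials of degree at most $m$ on the unit cube are equivalent. So there is $\nu=\nu(m,d)$ such that, when $B(x,h)$ is cut into $\nu^d$ congruent cells, every such polynomial $R$ oscillates by at most $\|R\|/2$ on each cell. By regularity, for $h\le h_0$ each cell has design probability at least $\kappa h^d$, where $\kappa=f(x)\nu^{-d}/2$.

Given $X_i$, the event $U_i\le G(X_i)+\eta$ has probability at least $\eta$. Indeed, it is certain if $G(X_i)+\eta\ge1$, and otherwise it occurs when $G(X_i)<W_i\le G(X_i)+\eta$. The same bound holds for the event $L_i\ge G(X_i)-\eta$. Therefore, except with probability $2\nu^d\exp(-\kappa2^ph^d\eta)$, every cell contains observations of both kinds with indices $i\le2^p$. By (2), this probability has the form given in (5).

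Suppose that every cell does, and let $2^p\le n<2^{p+1}$. By (4), $\hat G_n(x)=P(x)$ for some $P$ satisfying (3). Let $P^*$ attain $b_{m(\sigma)}(x,h)$ and put $R=P-P^*$. On some cell, either $R\ge\|R\|/2$ throughout or $R\le-\|R\|/2$ throughout. In the first case, an observation of the first kind in that cell gives
$$\|R\|/2\le R(X_i)\le(U_i+\delta)-(G(X_i)-\delta)\le2\delta+\eta .$$
The second case is symmetric. Thus $|\hat G_n(x)-G(x)|=|R(x)|\le4\delta+2\eta$. ∎

## 3. Strong pointwise convergence rates

We first treat every regular point of $\Lambda_s$, using the bandwidths $h_q$. Then we prove a summability property of the local approximation errors. Combined with the bandwidths $h_p$, it removes the iterated logarithm.

**Extension of Taylor polynomials.** The second step uses the following result (see [13], Ch. VI, §2.3, Thm. 4). As usual, $|\alpha|$ is the order of a multi-index $\alpha$.

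**Theorem 1.** (Whitney) *Let $E\subset\mathbb R^d$ be closed and let $k\ge1$ be an integer. Let $P_x$, $x\in E$, be polynomials of degree at most $k-1$ such that*
$$|\partial^\alpha P_x(x)|\le C,\qquad|\partial^\alpha(P_x-P_{x'})(x)|\le C|x-x'|^{k-|\alpha|}$$
*for $x,x'\in E$ and $|\alpha|\le k-1$. Then some $F\in C^{k-1}(\mathbb R^d)$, whose derivatives of orders $0,\dots,k-1$ are bounded and Lipschitz, has Taylor polynomial $P_x$ at each $x\in E$.*

**Rate at a given point.** Let $x\in\Lambda_s$ be regular. Truncating the expansion of $P_x$ about $x$ in (1), we find $H\ge1$ such that
$$b_m(x,h)\le Hh^{\min(s,m+1)}\qquad\text{for all } m\ge0,\ 0<h\le1 .$$
Choose an integer $u_0\ge1$ with $H2^{-u_0/(2(s+d))}\le1$, and let $p$ be large. Consider a grid point $\sigma\le s-u_0/p$ and $h=h_r(\sigma)$. Then $h\le2^{-p/(2(s+d))}$ and $\min(s,m(\sigma)+1)\ge\sigma+u_0/p$. Hence $b_{m(\sigma)}(x,h)\le Hh^{u_0/p}h^\sigma\le h^\sigma$, that is,
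$$\text{all grid points }\sigma\le s-u_0/p\text{ are admissible.} \tag{6}$$

Let $\sigma_p$ be the largest of these points. From (2),
$$\log_2\frac{\delta_r(\sigma)}{\delta_r(s)}=\frac{dr(s-\sigma)}{(\sigma+d)(s+d)} . \tag{7}$$
Since $s-\sigma_p\le(u_0+1)/p$, we get $\delta_r(\sigma_p)\le C\delta_r(s)$. Note also that $\delta_p(s)\asymp n^{-s/(s+d)}$ and $\delta_q(s)\asymp\rho_n(s)$.

Apply Lemma 1 with $r=q$ and $\eta=4\delta_q(\sigma_p)/\kappa$. The right side of (5) is at most $Cp^{-2}$, so the Borel–Cantelli lemma gives
$$|\hat G_n(x)-G(x)|=O(\delta_q(\sigma_p))\quad\text{a.s.} \tag{8}$$
With $r=p$ and $\eta=t\delta_p(\sigma_p)$, the right side of (5) is instead $Ce^{-\kappa t}$.

Suppose now that $s=k$ is an integer and that
$$\beta(h):=h^{-k}b_k(x,h)\to0\quad\text{as }h\to0. \tag{9}$$
The bandwidths $h_r(\sigma)$ tend to zero uniformly in $\sigma\le k+1$. For large $p$, the grid points in $(k-u_0/p,\,k]$ are admissible, because for them $m(\sigma)\ge k$ and $\beta(h)h^k\le h^\sigma$. For $\sigma=k+u/p$ with an integer $1\le u\le p$, we have $h_r(\sigma)^{u/p}\ge2^{-u}$. Hence
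$$\sigma=k+u/p\ \text{ is admissible if }\ \beta(h_r(\sigma))\le2^{-u}\ \text{ for } r=p \text{ and } r=q. \tag{10}$$

For large $p$, let $u_p$ be the largest $u\in\{0,\dots,p\}$ such that all grid points up to $k+u/p$ are admissible. By (6), (9) and (10), $u_p\to\infty$. By (7), with $c_0=\frac12(k+d+1)^{-2}$,
$$\delta_r(k+u_p/p)\le2^{-c_0u_p}\delta_r(k),\qquad r\in\{p,q\}. \tag{11}$$
The proof of (8) applies with $k+u_p/p$ in place of $\sigma_p$, and the bound is then $o(\rho_n(k))$. We have proved the following.

**Theorem 2.** *Assume G1)–G3). Let $s>0$ and let $x\in\Lambda_s$ be regular. Then:*

a) $|\hat G_n(x)-G(x)|=O(\rho_n(s))$ *a.s.*

b) *There are $C,\kappa>0$ such that, for all large $n$ and all $t>0$,*
$$\Pr\big(|\hat G_n(x)-G(x)|>C(1+t)n^{-s/(s+d)}\big)\le Ce^{-\kappa t}.$$

c) *If $s=k$ is an integer and (9) holds, in particular if $G\in C^k$, then $|\hat G_n(x)-G(x)|=o(\rho_n(k))$ a.s.*

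**Summability over scales.** At a given point, the convergence in (9) can be arbitrarily slow. At almost all points it cannot. The next lemma is a supremum norm variant of the square function estimates of Stein and Zygmund [14] and Dorronsoro [3]. Its proof follows the classical route through Whitney's extension and a Marcinkiewicz type integral (cf. [13], Ch. VIII).

**Lemma 2.** *Let $k\ge1$ be an integer. For almost every $x\in\Lambda_k$,*
$$\sum_{j\ge0}\beta_j^{\,d+2}<\infty,\qquad\text{where }\ \beta_j=2^{jk}b_k(x,2^{-j}). \tag{12}$$

*Proof.* For an integer $H$, let $E$ be the set of $x\in D$ at which (1) holds with $s=k$, $H_x=H$, $\deg P_x\le k-1$ and $|\partial^\alpha P_x(x)|\le H$ for all $\alpha$. These sets exhaust $\Lambda_k$. Each is closed, by compactness of the set of coefficients. It suffices to treat one nonempty $E$.

For distinct $x,x'\in E$ and $t=|x-x'|$, we have $|P_x-P_{x'}|\le Ct^k$ on $B(x,t)$. After rescaling, equivalence of norms on polynomials gives the hypothesis of Thm. 1. Multiply the resulting $F$ by a smooth compactly supported function equal to one near $D$. The weak derivatives of $F$ of order at most $k$ are then bounded and square integrable. Taylor's formula at a nearest point of $E$ gives
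$$|G(y)-F(y)|\le C\operatorname{dist}(y,E)^k,\qquad y\in D. \tag{13}$$

Take a real Schwartz function $\varphi$ whose Fourier transform $\hat\varphi$ has compact support and equals one near the origin. Put $F_j=F*2^{jd}\varphi(2^j\cdot)$ and $\Delta(t)=\max(0,\min(t,2-t))$. On $\mathbb R^d$ define
$$v_j=2^{jk}|F-F_j|+2^{-j}|\nabla^{k+1}F_j|+\Delta\big(2^j\operatorname{dist}(\cdot,E)\big).$$
Convolution with $\varphi$ reproduces polynomials, so $|F-F_j|\le C2^{-jk}$ and $|\nabla(F-F_j)|\le C2^{-j(k-1)}$ a.e. Moreover, $|\nabla^{k+l}F_j|\le C2^{jl}$ for $l=1,2$. Hence $v_j\le C$, and $v_j$ has Lipschitz constant at most $C2^j$.

Next,
$$\sum_{j\ge0}\Big(2^{2jk}|1-\hat\varphi(2^{-j}\xi)|^2+2^{-2j}|\xi|^{2k+2}|\hat\varphi(2^{-j}\xi)|^2\Big)\le C|\xi|^{2k},$$
because the first term vanishes unless $2^j\le C|\xi|$, and the second vanishes unless $2^j\ge c|\xi|$. Also, $\sum_{j\ge0}\Delta(2^jt)^2$ is bounded in $t\ge0$ and vanishes for $t\ge2$. With Plancherel's theorem, these two facts give
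$$\sum_{j\ge0}\int_{\mathbb R^d} v_j^2<\infty. \tag{14}$$

Let $V_j(x)=\max_{|y-x|\le2^{-j}}v_j(y)$. By the Lipschitz bound, $v_j\ge V_j(x)/2$ on a cube of radius $cV_j(x)2^{-j}\le2^{-j}$ about a maximizing point. Thus
$$V_j(x)^{d+2}\le C2^{jd}\int_{|y-x|\le2^{1-j}}v_j(y)^2\,dy .$$
Integrating in $x$ and using (14), we see that $\sum_jV_j(x)^{d+2}<\infty$ almost everywhere.

Finally, let $x\in E$ and let $P$ be the Taylor polynomial of $F_j$ at $x$ of degree $k$. On $B(x,2^{-j})$, each of $|G-F|$, $|F-F_j|$ and $|F_j-P|$ is at most $C2^{-jk}V_j(x)$. For the first of them, use (13) and $2^j\operatorname{dist}(y,E)\le1$. Adding a constant to $P$ so that $P(x)=G(x)$ at most doubles the error. Hence $\beta_j\le CV_j(x)$. ∎

**Rate at almost all points.** Let $x\in\Lambda_k$ be a regular point satisfying (12). Since $\beta(h)\le2^k\beta_j$ for $2^{-j-1}<h\le2^{-j}$, condition (9) holds. So $u_p$ is defined for all large $p$. We count how often it takes a given value.

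Suppose $u_p=u-1$ with $1\le u\le p$. Then $\sigma=k+u/p$ is not admissible. By (10), $\beta(h_r(\sigma))>2^{-u}$ for some $r\in\{p,q\}$. The integer $j=\lfloor r/(\sigma+d)\rfloor$ therefore satisfies
$$\beta_j>2^{-u-k},\qquad0\le\frac r{k+d}-j\le u+1 .$$
By (12), at most $C2^{(d+2)u}$ integers $j$ satisfy the first inequality. For each of them, the second allows at most $(k+d)(u+1)+1$ values of $r$. Each $r$ comes from at most three values of $p$. The case $u_p=p$ adds only the single value $p=u-1$. Thus
$$\#\{p\colon u_p=u-1\}\le Cu\,2^{(d+2)u},\qquad u\ge1. \tag{15}$$

Fix $\varepsilon>0$. Apply Lemma 1 with $r=p$, $\sigma=k+u_p/p$ and $\eta=\varepsilon\delta_p(k)$. In view of (11), for large $p$,
$$\Pr\Big(\max_{2^p\le n<2^{p+1}}|\hat G_n(x)-G(x)|>(4\cdot2^{-c_0u_p}+2\varepsilon)\,\delta_p(k)\Big)\le C\exp(-\kappa\varepsilon2^{c_0u_p}).$$
By (15), the sum of the right sides over $p$ is at most
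$$C\sum_{u\ge1}u\,2^{(d+2)u}\exp\big(-\kappa\varepsilon2^{c_0(u-1)}\big)<\infty .$$
Now use the Borel–Cantelli lemma, recall that $u_p\to\infty$, and let $\varepsilon\to0$ along a sequence. Together with Lemma 2, this proves the main result.

**Theorem 3.** *Assume G1)–G3) and let $k\ge1$ be an integer. At almost every $x\in\Lambda_k$ with $f(x)>0$,*
$$n^{k/(k+d)}\,|\hat G_n(x)-G(x)|\longrightarrow0\quad\text{a.s.}$$
*In particular, if $G\in C^k$ and $f>0$, this holds at almost every point of $D$.*

By Fubini's theorem, for almost every data sequence the convergence holds simultaneously at almost all these points.

## 4. Lower bounds for arbitrary estimators

In this section $f\equiv1$. Let $T_n(x)$ be any real functions, jointly measurable in $x$ and the first $n$ observations, and let $\varepsilon_n>0$ tend to zero. We construct a single function $G$ on which $T_n$ errs infinitely often, with probability one, at many points. Random sums of bumps over many scales are a standard source of lower bounds for a fixed function [1]. To reach probability one we combine them with the following result (see [6], Cor. 2.3).

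**Theorem 4.** (Lévy) *Let $\mathcal H_j$ be increasing $\sigma$-fields and let $A_j\in\mathcal H_{j+1}$. Up to a null set, infinitely many $A_j$ occur if and only if $\sum_j\Pr(A_j\mid\mathcal H_j)=\infty$.*

**A random function.** Given $s>0$, fix $j_0\ge3$ with $2^{-j_0s}\le1/8$. All indices below satisfy $j\ge j_0$. Take integers $l_j$ with $l_{j_0}\ge j_0$ and $l_{j+1}\ge l_j+j$, and a nonincreasing sequence $\theta_j\in(0,1]$. Put
$$t_j=2^{-l_j},\qquad a_j=\theta_jt_j^s .$$

Generation $j$, denoted $\mathcal D_j$, consists of the half-open dyadic cubes of side $t_j$ in $[0,1)^d$. The *ancestors* of a cube are the cubes of earlier generations containing it. Its *core* is the concentric half-open cube of half the side. Fix a smooth $\psi$ with $0\le\psi\le1$, supported in $(0,1)^d$ and equal to one on $[1/4,3/4]^d$. Let $\psi_Q$ be its copy rescaled to $Q$.

Give the cubes independent marks $\omega_Q\in\{0,1\}$, with $\Pr(\omega_Q=1)=\pi_j$ for $Q\in\mathcal D_j$. The marks are independent of all other random variables. Let $e_Q\in\{0,1\}$ be determined by $Q$ and the marks of its ancestors. Define
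$$G=\frac12+\sum_{j}a_j\sum_{Q\in\mathcal D_j}e_Q\,\omega_Q\,\psi_Q, \tag{16}$$
and let $S_j$ be the partial sum through generation $j$, with $S_{j_0-1}=1/2$. Since $a_{j_0}\le1/8$ and $a_{j+1}\le a_j/8$,
$$\tfrac12\le G\le\tfrac34,\qquad0\le G-S_j\le a_j/4,\qquad0\le G-S_{j-1}\le2a_j . \tag{17}$$

Fix $x\in[0,1)^d$. Let $Q_j\in\mathcal D_j$ contain $x$, and write $\omega_j,e_j$ for $\omega_{Q_j},e_{Q_j}$. Let $J(x)$ be the set of $j$ for which $x$ lies in the core of $Q_j$. The condition $j\in J(x)$ involves only the binary digits $l_j+1$ and $l_j+2$ of the coordinates of $x$. Under Lebesgue measure these conditions are independent, each with probability $2^{-d}$. The variables $j^{-1}\mathbf 1\{j\in J(x)\}$ have summable variances and nonsummable means, so
$$\sum_{j\in J(x)}1/j=\infty\quad\text{for almost all }x. \tag{18}$$

Let $\mathcal O_j$ be generated by all marks other than $\omega_j,\omega_{j+1},\dots$. It determines $e_j$, the function $S_{j-1}$, and $G$ outside $Q_j$. Given increasing sample sizes $n_j$, let $\mathcal H_j$ be generated by $\mathcal O_j$ and the first $n_j$ observations. Put $w_j=\Pr(\omega_j=1\mid\mathcal H_j)$.

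**Lemma 3.** *Let $\mu$ be a probability measure on $[0,1)^d$. Suppose that for $\mu$-almost every $x$*
$$\sum_{j\in J(x)}e_j\min(w_j,1-w_j)=\infty\quad\text{a.s.} \tag{19}$$
*Then there is a realization $G$ of (16) such that, for $\mu$-almost every $x$, almost surely $|T_{n_j}(x)-G(x)|\ge a_j/4$ for infinitely many $j$.*

*Proof.* For $j\in J(x)$ we have $S_j(x)=S_{j-1}(x)+e_j\omega_ja_j$. The variables $S_{j-1}(x)$, $e_j$ and $T_{n_j}(x)$ are $\mathcal H_j$-measurable. The event $A_j=\{|T_{n_j}(x)-S_j(x)|\ge a_j/2\}$ belongs to $\mathcal H_{j+1}$. If $e_j=1$, it occurs for at least one of the two values of $\omega_j$. Hence $\Pr(A_j\mid\mathcal H_j)\ge e_j\min(w_j,1-w_j)$.

By Thm. 4, infinitely many $A_j$ occur a.s. On $A_j$ the error is at least $a_j/4$, by (17). Fubini's theorem now allows us to fix the marks. ∎

We shall also use the sequence
$$\varepsilon_j^*=\max\Big(1/j,\ \min\big(1,\sup_{n\ge j}\sqrt{\varepsilon_n}\big)\Big).$$
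It is nonincreasing and tends to zero. If $n_j\ge j$ for large $j$, then $\varepsilon^*_j/\varepsilon_{n_j}\to\infty$.

**Correct answers.** Assume G3). Take $\pi_j=1/2$ and nonrandom $e_Q$. The strip
$$R_j=\{(y,w)\colon y\in Q_j,\ S_{j-1}(y)<w\le S_{j-1}(y)+2a_j\}$$
has volume $\tau_j=2a_jt_j^d$. Note that
$$a_j=\theta_j^{d/(s+d)}(\tau_j/2)^{s/(s+d)}\ge\tfrac12\theta_j\tau_j^{s/(s+d)} . \tag{20}$$
Set $n_j=\lfloor z_j/(2\tau_j)\rfloor$ and $n_{j_0-1}=0$, where either $z_j=1$ for all $j$ or $z_j=\log j$ for all $j$.

Let $N_j$ be the event that no $(X_i,W_i)$ with $i\le n_j$ falls in $R_j$. It belongs to $\mathcal H_j$, and it is determined by $\mathcal O_j$ and the pairs $(X_i,W_i)$. By (17), on $N_j$ the first $n_j$ answers are determined by these same variables, which are jointly independent of $\omega_j$. Thus $w_j=1/2$ on $N_j$.

Condition on all marks. The events that no pair with $n_{j-1}<i\le n_j$ falls in $R_j$ are independent. Their probabilities are at least
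$$(1-\tau_j)^{n_j}\ge e^{-2\tau_jn_j}\ge1/j .$$
The probability that an earlier pair falls in $R_j$ is at most $n_{j-1}\tau_j\le2^{-j}\log j$, which is summable. By the two Borel–Cantelli lemmas, (19) holds at every $x$ for which
$$\sum_{j\in J(x)}e_j/j=\infty. \tag{21}$$
We now choose the parameters in three ways.

*a) Noninteger $s$.* Take $l_j=j^2$, $\theta_j=1$, $e_Q=1$ and $z_j=\log j$. Put $m=\lfloor s\rfloor$. The series (16) converges in $C^m$. Between points $y$ and $y'$, a derivative of order $m$ of its $j$-th term changes by at most $Ct_j^{s-m}\min(1,|y-y'|/t_j)$. Since $0<s-m<1$, these bounds sum to at most $C|y-y'|^{s-m}$. So $G\in C^s$.

By (18), condition (21) holds almost everywhere. Also $\log n_j\asymp j^2$, whence $\tau_j\asymp\log\log n_j/n_j$. Then (20) gives $a_j\ge c\rho_{n_j}(s)$.

*b) Integer $s=k$, almost all points.* Take $\theta_j=2^{-j}$, $e_Q=1$ and $z_j=1$. The series converges in $C^k$, and (21) again holds almost everywhere. Choose the $l_j$ successively so large that $\varepsilon_{n_j}\le4^{-j}$. By (20), $a_j/(\varepsilon_{n_j}n_j^{-k/(k+d)})\to\infty$.

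*c) Integer $s=k$, exceptional points.* Take $l_j=j^2$, $\theta_j=\varepsilon_j^*$ and $z_j=\log j$. Let $e_Q=1$ exactly when $Q$ lies in the cores of all its ancestors. Derivatives of $\psi_Q$ of positive order vanish on the core of $Q$. Hence at each point at most one term of (16) has a nonzero derivative of positive order. For $1\le|\alpha|\le k$, the tail of the differentiated series from generation $j$ on is therefore bounded by $C\theta_j\to0$. So $G\in C^k$.

Since $1/j\le\theta_j\le1$, we still have $\tau_j\asymp\log\log n_j/n_j$. By (20), $a_j/(\varepsilon_{n_j}\rho_{n_j}(k))\to\infty$.

Define $\mu$ through binary digits. In each coordinate, the pair of digits $(j^2+1,j^2+2)$ is $01$ or $10$ with equal probability, for every $j\ge j_0$. All other digits are fair, and all choices are independent. For $\mu$-almost every $x$, every $j$ belongs to $J(x)$ and has $e_j=1$, so (21) holds. A dyadic cube of side $2^{-l}$ has $\mu$-measure at most $2^{-d(l-\sqrt l)}$. By the mass distribution principle, every Borel set of full $\mu$-measure has Hausdorff dimension $d$.

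Applying Lemma 3 in the three cases, we obtain the following.

**Theorem 5.** *Assume G2), G3) and $f\equiv1$. For any estimators $T_n$ and any positive $\varepsilon_n\to0$, there are functions $G\colon D\to[1/2,3/4]$ with the following properties.*

a) *If $s>0$ is not an integer, there are $G\in C^s$ and $c>0$ such that, at almost every $x$,*
$$\limsup_{n\to\infty}\frac{|T_n(x)-G(x)|}{\rho_n(s)}\ge c\quad\text{a.s.}$$

b) *If $k\ge1$ is an integer, there is $G\in C^k$ such that, at almost every $x$,*
$$\limsup_{n\to\infty}\frac{|T_n(x)-G(x)|}{\varepsilon_n\,n^{-k/(k+d)}}=\infty\quad\text{a.s.}$$

c) *If $k\ge1$ is an integer, there is $G\in C^k$ such that, at every $x$ in a set of Hausdorff dimension $d$,*
$$\limsup_{n\to\infty}\frac{|T_n(x)-G(x)|}{\varepsilon_n\,\rho_n(k)}=\infty\quad\text{a.s.}$$

Thus Thm. 3 fails for noninteger smoothness, and its convergence can be arbitrarily slow. Its exceptional null set can have full dimension.

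**Unrecorded thresholds and noisy answers.** Consider two weaker forms of G3).

(i) Only the pairs $(X_i,Z_i)$ are observed. Put $g=2$.

(ii) The triplets are observed, but each answer is reversed independently with a known probability $\lambda\in(0,1/2)$. Put $g=1$.

Let $s=k$ be an integer and put $\gamma=k/(gk+d)$. Lemma 3 does not depend on the form of the observations, so it still applies.

Take $l_j=j^2$ and $\pi_j=1/j$. Split the generations into consecutive finite blocks $\Gamma_1,\Gamma_2,\dots$ with $\sum_{j\in\Gamma_\nu}1/j\ge1$, and put $\theta_j=2^{-\nu}$ on $\Gamma_\nu$. Make the blocks so long that $\theta_j\ge\varepsilon_j^*$ outside $\Gamma_1$. Let $e_Q=1$ exactly when no ancestor of $Q$ in the same block has mark one. Within a block, the cubes with $e_Q\omega_Q=1$ are disjoint. So $\Gamma_\nu$ contributes to (16) a smooth function of $C^k$-norm at most $C2^{-\nu}$, and $G\in C^k$.

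Now put $\tau_j=a_j^gt_j^d$. Consider two functions with values in $[1/2,3/4]$ which agree outside $Q_j$ and differ by at most $2a_j$. The $\chi^2$-divergence between the corresponding laws of one observation is at most $C_0\tau_j$. In case (i) this is the bound $\int(G-G')^2/(G'(1-G'))\le\frac{64}3a_j^2t_j^d$ for two such functions $G,G'$. In case (ii) the divergence equals $(1-2\lambda)^2/(\lambda(1-\lambda))$ times the volume between the graphs. Set $n_j=\lfloor\log j/(2C_0\tau_j)\rfloor$, with $j_0$ so large that $n_j\ge j$.

Given $\mathcal O_j$, let $\mathsf P_0$ and $\mathsf P_1$ be the laws of the first $n_j$ observations under $\omega_j=0$ and $\omega_j=1$. Both are mixtures of product laws over the same distribution of $\omega_{j+1},\omega_{j+2},\dots$. By (17) and the joint convexity of $(u,v)\mapsto u^2/v$,
$$\int\frac{d\mathsf P_1}{d\mathsf P_0}\,d\mathsf P_1\le(1+C_0\tau_j)^{n_j}\le j^{1/2}.$$
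By Bayes' formula, $w_j>1/2$ means $d\mathsf P_1/d\mathsf P_0>j-1$. Markov's inequality gives
$$\Pr(\omega_j=1,\ w_j>1/2)\le\frac{1}{j^{1/2}(j-1)} . \tag{22}$$
The right side is summable, so a.s. only finitely many of these events occur.

Draw $x$ uniformly and independently of the marks. The $\omega_j$ are then independent of one another and of $x$. With probability at least $(1-e^{-1})2^{-d}$, a given block contains a $j$ with $\omega_j=1$ and its first such $j$ belongs to $J(x)$. These events are independent across blocks. Hence, for almost every $x$, a.s. $e_j\omega_j=1$ for infinitely many $j\in J(x)$.

In view of (22), infinitely many of the events $\{e_j=\omega_j=1,\ w_j\le1/2\}\in\mathcal H_{j+1}$, $j\in J(x)$, occur. By Thm. 4,
$$\sum_{j\in J(x)}e_jw_j\mathbf 1\{w_j\le1/2\}=\infty\quad\text{a.s.},$$
which implies (19). Finally, $\tau_j\asymp\log\log n_j/n_j$, and $a_j=\theta_j^{d/(gk+d)}\tau_j^\gamma\ge\varepsilon_j^*\tau_j^\gamma$ for large $j$. Lemma 3 yields the last result.

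**Theorem 6.** *Assume G2) with $f\equiv1$, and let $k\ge1$ be an integer. Let the observations follow (i), with $\gamma=k/(2k+d)$, or (ii), with $\gamma=k/(k+d)$. For any estimators $T_n$ and any positive $\varepsilon_n\to0$, there is $G\in C^k$ with values in $[1/2,3/4]$ such that, at almost every $x$,*
$$\limsup_{n\to\infty}\frac{|T_n(x)-G(x)|}{\varepsilon_n(\log\log n/n)^{\gamma}}=\infty\quad\text{a.s.}$$

Remark 2. Unlike the smoother of [12], the estimator $\hat G_n$ needs the values of the thresholds. Case (i) shows that this is unavoidable. Case (ii) shows that any fixed positive rate of wrong answers makes the conclusion of Thm. 3 unattainable on $C^k$.

## 5. The estimate in action — examples

In both examples the design is uniform.

EXAMPLE 1. Let $d=1$ and $G\in C^2$, as in Thm. 4 of [12]. The error of $\hat G_n$ is a.s. $o((\log\log n/n)^{2/3})$ at every point, including the endpoints and the zeros of $G$ and $G''$. It is a.s. $o(n^{-2/3})$ at almost every point. For the function $\sin(2\pi x)/4+1/2$ simulated in [12], Thm. 2 applies with every $s$. The error at each point is then a.s. $O(n^{-1+\varepsilon})$ for every $\varepsilon>0$.

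EXAMPLE 2. Thm. 3 needs only pointwise smoothness. Since $G$ is bounded, it suffices to check (1) for $y$ near $x$. The differentiation theorems of Lebesgue, Rademacher and Alexandrov therefore give the following almost sure errors at almost all points:

- $o(n^{-1/2})$ if $d=1$ and $G$ has bounded variation, even with a dense set of jumps;
- $o(n^{-1/(1+d)})$ if $G$ is Lipschitz;
- $o(n^{-2/(2+d)})$ if $G$ is convex or concave.

The estimator is the same in all these cases.

## REFERENCES

[1] ANTOS, A.—GYÖRFI, L.—KOHLER, M.: *Lower bounds on the rate of convergence of nonparametric regression estimates*, J. Statist. Plann. Inference **83** (2000), 91–100.

[2] BROWN, L. D.—LOW, M. G.—ZHAO, L. H.: *Superefficiency in nonparametric function estimation*, Ann. Statist. **25** (1997), 2607–2625.

[3] DORRONSORO, J. R.: *A characterization of potential spaces*, Proc. Amer. Math. Soc. **95** (1985), 21–31.

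[4] GOLDENSHLUGER, A.—NEMIROVSKI, A.: *On spatially adaptive estimation of nonparametric regression*, Math. Methods Statist. **6** (1997), 135–170.

[5] HALL, P.: *Laws of the iterated logarithm for nonparametric density estimators*, Z. Wahrscheinlichkeitstheor. Verw. Geb. **56** (1981), 47–61.

[6] HALL, P.—HEYDE, C. C.: *Martingale Limit Theory and Its Application*, Academic Press, New York, 1980.

[7] JIRAK, M.—MEISTER, A.—REISS, M.: *Adaptive function estimation in nonparametric regression with one-sided errors*, Ann. Statist. **42** (2014), 1970–2002.

[8] KIRICHENKO, A.—GRÜNWALD, P.: *Minimax rates without the fixed sample size assumption*, arXiv:2006.11170, 2020.

[9] KOROSTELEV, A. P.—TSYBAKOV, A. B.: *Minimax Theory of Image Reconstruction*, Lecture Notes in Statist. 82, Springer-Verlag, New York, 1993.

[10] LEPSKII, O. V.: *On a problem of adaptive estimation in Gaussian white noise*, Theory Probab. Appl. **35** (1990), 454–466.

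[11] MAMMEN, E.—TSYBAKOV, A. B.: *Asymptotical minimax recovery of sets with smooth boundaries*, Ann. Statist. **23** (1995), 502–524.

[12] RAFAJŁOWICZ, E.: *Nonparametric function recovery from qualitative data by kernel smoothing*, Tatra Mt. Math. Publ. **17** (1999), 197–207.

[13] STEIN, E. M.: *Singular Integrals and Differentiability Properties of Functions*, Princeton Univ. Press, Princeton, 1970.

[14] STEIN, E. M.—ZYGMUND, A.: *On the differentiability of functions*, Studia Math. **23** (1964), 247–283.

[15] WANG, Y.—ISHWAR, P.: *Distributed field estimation with randomly deployed, noisy, binary sensors*, IEEE Trans. Signal Process. **57** (2009), 1177–1189.
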